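# Infinite-horizon planning of foldable and standard containers on shared vessels: the linear relaxation is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the allocation of standard and foldable empty containers over an unlimited horizon, with constant data and one-period voyages. We ask whether a given stock can meet all future demand without purchases. If each type has its own capacity on each lane, a rolling horizon of $2n+1$ periods, for $n$ ports, avoids purchases whenever this is possible.

If the types share vessel capacity and containers are treated as divisible, the question is undecidable on one fixed network. Moreover, no algorithm can always find the first shipments of a purchase-free plan, even when such a plan is known to exist. With whole containers and the network as input, the question is EXPSPACE-complete. Reaching a prescribed stock is then Ackermann-complete if standard containers can be bought at one port.

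*Keywords:* Foldable container; Empty container repositioning; Rolling horizon; Undecidability

## 1. Introduction

We consider a shipping company that moves empty containers from ports where they accumulate to ports where they are needed. It owns standard and foldable containers. Customers accept either type, and $N\ge 2$ folded containers fit into the vessel slot of one standard container.

Moon et al. [14] formulated this planning problem as an integer program in which the two types compete for slots. Myung and Moon [15] proved that, without the slot constraint, the two commodities reduce to one, so that a minimum cost flow solves the problem. They noted that the slot constraint does not fit into their network, and they proposed to treat it by Lagrangian relaxation. They also explained how such a model is used: the company carries out the earliest decisions and then plans again.

This leaves two questions. How much harder does the slot constraint make the problem? And how far ahead must a company look for its earliest decisions to be right? We answer both for the goal of operating indefinitely with the containers on hand, assuming constant data and one-period voyages.

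- If slots are assigned to the types in advance, the single commodity structure survives, and looking $2n+1$ periods ahead is enough (Theorem 1).
- If slots are shared, the linear relaxation can simulate an arbitrary computation. On one fixed network, it is undecidable whether a given stock suffices, no computable look-ahead settles the matter, and correct first-period shipments cannot be computed (Theorem 4).
- If slots are shared and containers are indivisible, sufficiency of a stock is EXPSPACE-complete. Attainability of a target stock, with standard containers on sale at one port, is Ackermann-complete (Theorem 5).

Thus, over an unlimited horizon, the relaxation is harder than the integer program.

Table 1 places these results among earlier studies. Static problems with two distinguishable commodities are known to be NP-hard in integers and to encode linear programming [6,9]; see also [5]. Our commodities are interchangeable at every destination and differ only in size. Periodic versions of many discrete problems are PSPACE-complete [16]. Ben-Amram et al. [2] simulated Petri nets by iterating integer linear constraints, and the lower bounds in Theorem 5 use that idea. Iterated linear programs with a prescribed number of iterations are used in [3].

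**Table 1.** Related models and results.

| Paper | Model | Horizon | Result |
|---|---|---|---|
| Moon et al. [14] | Two types, shared slots | Finite | Integer program, heuristics |
| Myung and Moon [15] | Two types, no slot limit | Finite | Polynomial algorithm |
| Even et al. [6], Itai [9] | Two distinguishable commodities | Static | NP-hard; encodes linear programs |
| Ben-Amram et al. [2] | Iterated integer linear constraints | Unlimited | Simulates Petri nets; undecidable with a conditional or an irrational coefficient |
| Fijalkow et al. [7] | Linear control systems | Unlimited | Undecidable for nonconvex control sets |
| This study | Two types, shared slots | Unlimited | Undecidable if divisible; EXPSPACE- or Ackermann-complete if whole |

The main obstacle is convexity. A linear program can mix the two branches of a test, and the undecidability proofs in [2,7] prevent this by nonconvex means. We show that one rational polytope can prevent it (Theorem 3). We know of no earlier result of this kind.

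Section 2 states the model, and Section 3 treats separate capacities. Section 4 builds the networks used in the reductions. Sections 5 and 6 treat divisible and whole containers, and Section 7 concludes.

## 2. Problem definition and model formulation

We use the constraints of [14,15] with periods $t=1,2,\dots$ and with all transportation times equal to one. The index $k\in\{S,F\}$ denotes the container type. The parameters are:

- $P$: set of ports, with $|P|=n$
- $W_i^k$: supply of type $k$ at port $i$ in each period
- $D_i$: demand at port $i$ in each period
- $K_{ij}$: slots on the lane from port $i$ to port $j$ in each period
- $N$: number of folded containers per slot.

All are nonnegative integers, and $N\ge2$ is fixed. The nonnegative variables are:

- $x_{it}^k$: containers used for demand
- $f_{ijt}^k$: containers repositioned
- $y_{it}^k$: containers purchased
- $I_{it}^k$: ending inventory
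- $s_{it}^k$: containers present at the start of the period.

We call the vector $s_t$ the *stock*. A *plan* from a given stock $s_1$ satisfies

$$x_{it}^S+x_{it}^F=D_i, \tag{1}$$

$$s_{it}^k+W_i^k+y_{it}^k=x_{it}^k+\sum_{j\ne i}f_{ijt}^k+I_{it}^k, \tag{2}$$

$$s_{i,t+1}^k=I_{it}^k+\sum_{j\ne i}f_{jit}^k, \tag{3}$$

$$f_{ijt}^S+f_{ijt}^F/N\le K_{ij}. \tag{4}$$

For *whole* containers, all variables are integers. For *divisible* containers they are real, and the given stocks are rational.

A stock is *sustainable* if it has an infinite plan with $y=0$. A target stock $s^*$ is *attainable* if some finite plan ends with stock $s^*$. For attainability, the instance either forbids purchases or allows only standard containers to be bought, at one designated port.

These questions involve no costs, but they bear directly on cost minimization. Suppose that purchase prices are positive, folding and unfolding are free, and every container costs the same amount per period on land and at sea. The total number of empty containers is determined by the data and the purchases. Hence, from a sustainable stock, the plans of minimum discounted cost are exactly the purchase-free plans.

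## 3. Network flow model for separate capacities

In this section only, we replace (4) by limits $f_{ijt}^k\le K_{ij}^k$. These are integers or $\infty$, and we put $0\cdot\infty=0$. This case includes the model of [15].

Let $V=P\times\{S,F\}$. For $a=(i,k)$ and $b=(j,k)$, write $W_a=W_i^k$ and $K_{ab}=K_{ij}^k$. Put $K_{ab}=0$ when the types differ. For $U\subseteq V$, define

$$\Psi(U)=\sum_{a\in U}W_a+\sum_{a\notin U,\ b\in U}K_{ab}-\sum_{i:\ (i,S),(i,F)\in U}D_i .$$

The next theorem justifies a short rolling horizon in this setting.

**Theorem 1.** *Under separate capacities, for whole or divisible containers, a stock is sustainable if and only if $\Psi(U)\ge0$ for all $U\subseteq V$ and the stock has a purchase-free plan for $2n$ periods. This can be tested in polynomial time. From a sustainable stock, the first period of any purchase-free plan for $2n+1$ periods leads to a sustainable stock.*

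**Proof.** As in [15], a purchase-free plan for $T$ periods is a single commodity flow. There is a supply node $(a,t)$ for each $a\in V$ and $t\le T$. It has uncapacitated arcs to $(a,t+1)$ and to the demand node of its port in period $t$, and an arc of capacity $K_{ab}$ to $(b,t+1)$. Unused supply stays in inventory.

By the max-flow min-cut theorem [1], demand can be met if and only if, for every node set, its supply plus its entering capacity is at least its demand. For integer stocks, the flow can be chosen integral.

A set with finite entering capacity contains $(a,t)$ exactly for $t\le\theta_a$, for some $\theta\in\{0,\dots,T\}^V$. It can contain the demand node of port $i$ in period $t$ only if $t\le\min(\theta_{(i,S)},\theta_{(i,F)})$. For the stock $s$, the condition is therefore $\Phi(\theta)\ge0$ for all such $\theta$, where

$$\Phi(\theta)=\sum_{a:\,\theta_a\ge1}s_a+\sum_aW_a\theta_a+\sum_{a,b}K_{ab}[\theta_b-\theta_a-1]^+-\sum_iD_i\min(\theta_{(i,S)},\theta_{(i,F)}).$$

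If $\Psi(U)<0$, then $\Phi(T\mathbf 1_U)<0$ for large $T$. So the stated conditions are necessary.

Now assume that they hold, and let $\max_a\theta_a>2n$. Two consecutive values in $\{0\}\cup\{\theta_a:a\in V\}$ differ by at least two. If $U$ is the set of indices above this gap, then

$$\Phi(\theta)=\Phi(\theta-\mathbf 1_U)+\Psi(U)\ge\Phi(\theta-\mathbf 1_U).$$

By induction, $\Phi(\theta)\ge0$ for every $\theta$. In particular, there is a purchase-free plan for $2n+1$ periods. After the first period of any such plan, the new stock again satisfies the stated conditions. Repeating this step gives an infinite plan.

Finally, $\Psi\ge0$ is the cut condition of the one-period network in which voyages take no time. Two maximum flow computations therefore perform the test. □

## 4. Networks with shared capacity

We now restore (4) and show that container networks can reproduce general linear dynamics.

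A *stock system* consists of integer matrices $A,B$ with $m$ columns and an integer vector $b$, such that every column of $A+B$ sums to zero. A *trajectory* is an infinite sequence $(\xi_t,z_t)_{t\ge1}$ with

$$\xi_t\in[0,1]^m,\qquad z_t\ge0,\qquad z_{t+1}=z_t+b+A\xi_t+B\xi_{t+1}. \tag{5}$$

One row may be designated as the *purchase row*. In that row, any nonnegative amount may be added to the right-hand side in each period. A pair $(\xi^*,z^*)$ is a *rest point* if the constant sequence with this value is a trajectory.

Call $\xi_v$ and $1-\xi_v$ the *literals* of variable $v$. By substituting $\xi_v=1-(1-\xi_v)$ in terms with positive coefficients, we write row $r$ of $b+A\xi+B\xi'$ as

$$w_r-(\text{a sum of literals of }\xi)-(\text{a sum of literals of }\xi'), \tag{6}$$

where $w_r$ is an integer and literals may repeat. For every $v$, we also insert $\xi'_v$ and $1-\xi'_v$ into the last sum of the first row, and we raise its constant by one. We call these two terms the *marker pair* of $v$. By the column condition, the two literals of $v$ occur equally often in total, say $\mu_v\ge1$ times each.

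The network has five kinds of ports.

- Each row $r$ has a *depot* with standard supply $[w_r]^+$ and demand $[-w_r]^+$. The depot of the purchase row, if there is one, is the designated port.
- Each occurrence $\ell$ of a literal $\lambda_\ell$ in (6) has a *loading port*. If the occurrence is unprimed, a lane leads to it from the depot of its row.
- Each primed occurrence also has a *relay*, with lanes from the depot to the relay and from the relay to the loading port.
- For each $v$, arrange its loading ports in a ring $\ell_1,\dots,\ell_{2\mu_v}$ in which the two literals alternate. Each pair $\ell_{2j-1},\ell_{2j}$ has a *source*, with a supply of $N$ foldable containers and lanes to both ports.
- Each pair $\ell_{2j},\ell_{2j+1}$, read cyclically, has lanes to a common *customer* with demand $N+1$.

Every listed lane has one slot. All other capacities, supplies and demands are zero. The size of the network is polynomial in the size of $(A,B,b)$ written in unary.

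Let $G(\eta,\xi,z)$ be the following stock. Loading port $\ell$ holds $\lambda_\ell(\eta)$ standard and $N(1-\lambda_\ell(\eta))$ foldable containers. Its relay, if any, holds $\lambda_\ell(\xi)$ standard containers. Depot $r$ holds $z_r$ standard containers. Each customer holds one standard and $N$ foldable containers, and the sources are empty.

The following theorem relates plans to trajectories.

**Theorem 2.** *Let $\xi_1\in[0,1]^m$ and $z_1\ge0$, and start from the stock $G(\xi_1,\xi_1,z_1)$. Allow purchases only of standard containers at the designated port, if there is one.*

*(a) An infinite plan exists if and only if a trajectory starts at $(\xi_1,z_1)$.*

*(b) For a rest point $(\xi^*,z^*)$, the stock $G(\xi^*,\xi^*,z^*)$ is attainable if and only if some trajectory from $(\xi_1,z_1)$ is eventually equal to $(\xi^*,z^*)$.*

*(c) Every infinite plan determines such a trajectory. If $z_2=0$ in that trajectory, the plan sends $\lambda_\ell(\xi_2)$ standard containers to the relay of each primed occurrence $\ell$ in period 1.*

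*For whole containers, the same holds with integer trajectories and integer $\xi_1,z_1,\xi^*,z^*$.*

**Proof.** First take a trajectory, and put $\xi_0=\xi_1$. Suppose that the stock in period $t$ is $G(\xi_{t-1},\xi_t,z_t)$. Each customer uses its whole stock, and each loading port and relay ships its whole stock. Each source sends $N(1-\lambda_\ell(\xi_t))$ foldable containers to each of its two loading ports $\ell$. Each depot buys what the trajectory prescribes. It sends $\lambda_\ell(\xi_t)$ standard containers toward each unprimed occurrence and $\lambda_\ell(\xi_{t+1})$ toward each primed one.

No lane uses more than one slot. Neighboring literals in a ring sum to one, so each source ships $N$ containers, and each customer receives one standard and $N$ foldable containers. By (5) and (6), the next stock is $G(\xi_t,\xi_{t+1},z_{t+1})$. This proves the "if" parts of (a) and (b).

Conversely, take an infinite plan. Let $g_{\ell t}$ and $h_{\ell t}$ be the standard and foldable loads leaving loading port $\ell$ in period $t$. Fix $T$ and a ring with $2\mu$ loading ports. Three kinds of inequalities hold for periods $1,\dots,T$.

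- Each load satisfies $g_{\ell t}+h_{\ell t}/N\le1$.
- The two ports of a source ship at most $NT$ foldable containers, since they start with $N$ and receive at most $N(T-1)$ in time.
- The two ports of a customer ship at least $(N+1)T$ containers, since demand must be met through period $T+1$.

Summing over the ring and over $t\le T$ gives

$$\mu(N+1)T\le\sum\Big(g_{\ell t}+\frac{h_{\ell t}}N\Big)+\Big(1-\frac1N\Big)\sum h_{\ell t}\le2\mu T+(N-1)\mu T .$$

The two ends are equal. Since $N>1$, all three kinds of inequalities are tight, for every $T$.

Taking differences in $T$, we find that in each period every lane leaving a loading port is full and any two neighbors in a ring ship $N$ foldable containers together. Their standard loads therefore sum to one. Hence there are vectors $\hat\xi_0,\hat\xi_1,\dots\in[0,1]^m$ with $g_{\ell t}=\lambda_\ell(\hat\xi_{t-1})$.

In period 1 we have $g_{\ell1}\le\lambda_\ell(\xi_1)$ for both literals of every variable, so $\hat\xi_0=\xi_1$. These loads exhaust the initial standard stock of the loading ports. In period 2, a marker port can ship only what its relay held initially, so in the same way $\hat\xi_1=\xi_1$. We now drop the hats, and we define $z_t$ by the equation in (5), using the purchases of the plan.

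For an unprimed occurrence $\ell$, the standard loads of periods $2,\dots,T+1$ must leave the depot by period $T$. They total $\sum_{t\le T}\lambda_\ell(\xi_t)$. For a primed occurrence, the same holds for periods $3,\dots,T+2$, with total $\sum_{t\le T}\lambda_\ell(\xi_{t+1})$. Let $E_{\ell T}\ge0$ be the amount dispatched toward $\ell$ by period $T$ in excess of this total. The stock of depot $r$ in period $T+1$ is then

$$z_{r,T+1}-\sum_{\ell\text{ in row }r}E_{\ell T}. \tag{7}$$

Since (7) is nonnegative, $z_{T+1}\ge0$, and we have a trajectory. This proves (a). If $z_2=0$, then (7) forces every $E_{\ell1}=0$, which proves (c).

For (b), suppose that a plan has stock $G(\xi^*,\xi^*,z^*)$ in period $T+1$. Extend it forever by the plan of the rest point. The resulting trajectory has $\xi_t=\xi^*$ for $t\ge T$. By conservation, $E_{\ell T}$ is the amount by which the standard stock at $\ell$ and its relay in period $T+1$ exceeds that in $G(\xi_T,\xi_{T+1},z^*)$. So $E_{\ell T}=0$, and (7) gives $z_{T+1}=z^*$. The trajectory is constant from then on.

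Both translations preserve integrality. □

## 5. Divisible containers

We simulate a machine that always counts a counter down to zero before using it again.

A *transfer machine* has a finite state set $Q$, maps $\mathrm{next},\mathrm{jump}:Q\to Q$, and a map $\mathrm{out}:Q\to\mathbb Z_{\ge0}$. A configuration $(q,a,p)$ consists of a state, an active counter and a passive counter. Its successor is

$$(\mathrm{next}(q),\ a-1,\ p+\mathrm{out}(q))\quad\text{if }a>0,\qquad\quad(\mathrm{jump}(q),\ p,\ 0)\quad\text{if }a=0 .$$

One countdown from $(q,a,0)$ can perform any of the following operations, for a fixed integer $d$.

- It multiplies $a$ by $d$, using one state with output $d$.
- It copies $a$ and branches on whether $d$ divides $a$, using a cycle of $d$ states with output 1.
- It divides a multiple of $d$ by $d$, using a cycle of $d$ states in which one has output 1 and the others have output 0.

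These operations simulate any register machine, with the registers stored as exponents of distinct primes [13, Chapter 14].

Fix two disjoint recursively enumerable sets $R_{\rm acc},R_{\rm rej}\subseteq\mathbb Z_{\ge0}$ that no decidable set separates. For example, take the indices of programs that return 1, respectively 0, on their own index. In particular, $R_{\rm acc}$ is undecidable.

We obtain one fixed transfer machine with distinct states $q_1$, acc and rej. Started at $(q_1,2^\kappa,0)$, it enters acc exactly when $\kappa\in R_{\rm acc}$, and it enters rej exactly when $\kappa\in R_{\rm rej}$. Both terminal states have output 0 and are fixed by next and jump. An accepting run is thus eventually constant at $(\mathrm{acc},0,0)$.

We describe one step by linear constraints on two vectors $\xi,\xi'$ with entries in $[0,1]$. The coordinates are $c_q,e_q,\alpha_j,\beta_{jq},\gamma_j$, for $q\in Q$ and $j\in\{1,2\}$. Here $c_q$ and $e_q$ are the weights of continuing and of ending the countdown in state $q$. With $e=\sum_qe_q$, the constraints are

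$$\sum_q(c_q+e_q)=1,\qquad c'_u+e'_u=\sum_{q:\,\mathrm{next}(q)=u}c_q+\sum_{q:\,\mathrm{jump}(q)=u}e_q\quad(u\in Q), \tag{8}$$

$$\beta_{jq}\le c_q,\qquad\gamma_j\le e, \tag{9}$$

$$\alpha'_j=3^j(\alpha_j-e)+\gamma_j, \tag{10}$$

$$\gamma'_j+\sum_q\beta'_{jq}=e+\sum_q3^{-j\,\mathrm{out}(q)}\beta_{jq}, \tag{11}$$

$$3\alpha_1-1\le2e,\qquad\alpha_2-2\alpha_1+1\ge0. \tag{12}$$

We say that $\xi$ *represents* $(q,a,p)$ if

$$c_q+e_q=1,\qquad\alpha_j=3^{-ja},\qquad\gamma_j+\sum_u\beta_{ju}=3^{-jp}\qquad(j=1,2).$$

Coding machine data by negative powers is customary for piecewise linear systems [10]. We store each code together with its square. As in the familiar argument that zero variance forces a point mass, the square exposes any mixing of the two branches.

**Theorem 3.** *Let $\xi_1$ represent a configuration of a transfer machine. In every infinite sequence $\xi_1,\xi_2,\dots$ with entries in $[0,1]$ whose consecutive pairs satisfy (8)–(12), the vector $\xi_t$ represents the $t$-th configuration of the run. For each initial configuration there is exactly one such sequence.*

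**Proof.** Suppose that $\xi_t$ represents $(q,a,p)$, and write $e_t$ for the value of $e$ in $\xi_t$. We claim that $e_t=1$ if $a=0$, and that $e_t=0$ if $a>0$.

If $a=0$, then $\alpha_{1,t}=1$, and the first inequality in (12) gives $e_t=1$.

Let $a>0$. Applying (10) $a$ times gives

$$\alpha_{j,t+a}=1-\sum_{d=1}^{a}3^{jd}\big(e_{t+a-d}-3^{-j}\gamma_{j,t+a-d}\big).$$

We substitute this into the second inequality of (12) at time $t+a$. Using $\gamma_1\ge0$ and $\gamma_2\le e$, we get

$$0\le\alpha_{2,t+a}-2\alpha_{1,t+a}+1\le\sum_{d=1}^a\big(2\cdot3^d-8\cdot9^{d-1}\big)e_{t+a-d}.$$

Every coefficient in the last sum is negative. Hence $e_t=\dots=e_{t+a-1}=0$, and the claim holds.

The claim, together with (8) and (9), determines $\xi_t$.

- If $a>0$, then $c_q=1$ and $\beta_{jq}=3^{-jp}$.
- If $a=0$, then $e_q=1$ and $\gamma_j=3^{-jp}$.

In both cases, all remaining coordinates other than $\alpha_1,\alpha_2$ vanish. By (8), (10) and (11), $\xi_{t+1}$ represents the successor configuration. Induction proves the first assertion and uniqueness.

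Conversely, the vectors just described satisfy (8)–(11) along the run. The first inequality in (12) is an equality for $a=0$, and it holds for $a>0$ because $\alpha_1\le1/3$. The second reads $(1-3^{-a})^2\ge0$. □

Combining Theorems 2 and 3 gives the main result.

**Theorem 4.** *For every $N\ge2$ there is a fixed network, with constant supplies and demands, one-period voyages and capacities in $\{0,1\}$, for which the following hold with divisible containers.*

*(a) It is undecidable whether a given rational stock is sustainable.*

*(b) For one fixed target stock, it is undecidable whether the target is attainable without purchases from a given rational stock.*

*(c) For one fixed lane, no algorithm does the following for every sustainable rational stock: return, with error less than $1/2$, the standard load on that lane in period 1 of some infinite purchase-free plan.*

**Proof.** Take (8)–(12) for the fixed machine. Add two coordinates $\sigma,\rho\in[0,1]$ and the constraints

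$$-\rho\le\sigma'-\sigma\le\rho,\qquad\rho'=0,\qquad c_{\rm acc}+e_{\rm acc}\le\sigma,\qquad c_{\rm rej}+e_{\rm rej}\le1-\sigma. \tag{13}$$

Thus $\sigma_t$ is constant for $t\ge2$. Its value equals $\sigma_1$ if $\rho_1=0$, and it may be chosen freely if $\rho_1=1$. The value must be 1 if the machine accepts and 0 if it rejects.

We turn these constraints into a stock system. First clear denominators. Then replace each inequality $L(\xi,\xi')\ge0$ by $L(\xi,\xi')=M\omega'$, where $\omega\in[0,1]$ is a new coordinate and $M$ is a positive integer bounding $L$ on the unit cube. Finally, write each equation as two opposite rows, and put $z_1=0$. There is no purchase row.

All columns sum to zero. The levels of two opposite rows are nonnegative and sum to zero, so $z_t=0$ throughout. The trajectories are therefore exactly the sequences that satisfy the equations. Let the network be the one built from this system in Section 4. It does not depend on $\kappa$.

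Given $\kappa$, let $\xi_1$ be the vector that Theorem 3 assigns to $(q_1,2^\kappa,0)$, with slack coordinates zero and with $\sigma_1,\rho_1$ as chosen below. The stock $G(\xi_1,\xi_1,0)$ is rational and computable from $\kappa$.

(a) Put $\sigma_1=\rho_1=0$. By Theorem 3 and (13), a trajectory exists exactly when $\kappa\notin R_{\rm acc}$. Apply Theorem 2(a).

(b) Put $\sigma_1=1$ and $\rho_1=0$. The configuration $(\mathrm{acc},0,0)$, with $\sigma=1$, $\rho=0$ and the resulting slack values, gives a rest point $(\xi^*,0)$. Some trajectory is eventually equal to it exactly when $\kappa\in R_{\rm acc}$. Apply Theorem 2(b).

(c) Put $\sigma_1=0$ and $\rho_1=1$. The stock is sustainable for every $\kappa$: take $\sigma_2=1$ if the machine accepts, and $\sigma_2=0$ otherwise.

Consider the lane into the relay of the marker literal $\sigma'$. By Theorem 2(c), its load in period 1 of any infinite purchase-free plan is $\sigma_2$. This is 1 for $\kappa\in R_{\rm acc}$ and 0 for $\kappa\in R_{\rm rej}$. Comparing the output of the supposed algorithm with $1/2$ would give a decidable set separating $R_{\rm acc}$ from $R_{\rm rej}$, a contradiction. □

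Two consequences follow for this network. First, there is no computable function $H$ such that a purchase-free plan for $H(s)$ periods implies that $s$ is sustainable. Otherwise, one linear program would decide (a). The bound $2n$ of Theorem 1 thus has no computable analogue.

Second, part (b) has a form that involves only whole containers. A feasible finite linear program with rational data has a rational solution. Hence it is undecidable whether the target can be attained with whole containers, without purchases, after all supplies, demands, capacities and stocks are multiplied by some common positive integer.

## 6. Whole containers

A *vector addition system* is a finite list of integer vectors $d_1,\dots,d_m$. A run starts from a given nonnegative integer vector and adds one listed vector at a time, never letting a coordinate become negative. We use two known results.

- Deciding whether an infinite run exists is EXPSPACE-complete [12,17].
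- Deciding whether a given vector can be reached is Ackermann-complete [4,11,18]. In particular, no algorithm for it has primitive recursive running time.

The lower bounds hold with entries in unary. The upper bounds hold with entries in binary, and also with finitely many control states [8].

**Theorem 5.** *Fix $N\ge2$, let containers be whole, and let the network be part of the input. Sustainability is EXPSPACE-complete. Attainability, with purchases limited to standard containers at one designated port, is Ackermann-complete. Both lower bounds hold with capacities in $\{0,1\}$.*

**Proof.** For the lower bounds, take a vector addition system with initial vector $u$. For attainability, first add the zero vector to its list.

Build a stock system with $A=0$ and one variable per listed vector. It has one row for each coordinate of $\sum_vd_v\xi'_v$, and these rows have initial levels $u$. Two opposite rows with initial level zero enforce $\sum_v\xi'_v=1$. Put $\xi_1=0$. In an integer trajectory, exactly one vector is added in each period.

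To make the columns sum to zero, add the row

$$b_0-\sum_v(\mathbf 1^{\top}d_v)\,\xi'_v$$

with initial level zero. Let $M=\max_v|\mathbf 1^{\top}d_v|$.

For sustainability, take $b_0=M$. The level of this row never falls, so integer trajectories correspond to infinite runs. Apply Theorem 2(a).

For attainability, take $b_0=-M$ and make this row the purchase row. Purchases can then keep its level at zero. Let $\xi^*$ select the zero vector. Let $z^*$ equal the target vector on the coordinate rows and zero elsewhere. This is a rest point, and some integer trajectory is eventually equal to it exactly when the target vector is reachable. Apply Theorem 2(b).

For the upper bounds, we simulate one period by a vector addition system with states. It has a counter for each port and type, and it repeatedly uses the following device.

Suppose that operations with positive integer weights must be performed with total weight exactly $L$. Add $L$ to a first auxiliary counter. Let each operation move its weight from this counter to a second one. Leave by subtracting $L$ from the second counter. The device cannot run forever, and both counters are zero when it is left.

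A period has four stages.

1. Add the supplies. If purchases are allowed, a loop adds standard containers at the designated port.
2. For each port, use the device with $L=D_i$ to remove containers of either type, each with weight 1.
3. For each lane, use it with $L=NK_{ij}$ to load standard containers with weight $N$, foldable containers with weight 1, and units of unused space with weight 1. Three further counters record the load.
4. For each lane, use it with the same $L$ and weights to unload at the destination. This empties the three counters.

The construction has polynomial size, and its passes through the four stages are exactly the feasible periods. Without purchases, each pass is finite, so infinite runs correspond to infinite plans. Likewise, attainability becomes reachability at the start of a pass. The cited upper bounds complete the proof. □

## 7. Conclusions

We have examined the planning of standard and foldable containers over an unlimited horizon, with constant data and one-period voyages. When each type has its own capacity, the single commodity model of Myung and Moon supports a short rolling horizon that avoids purchases whenever possible. When the types share slots, the same question is EXPSPACE-complete for whole containers and undecidable for divisible ones.

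These are worst-case statements about exact answers. The proof of Theorem 4 gives no fixed positive lower bound on the shortage caused by a wrong decision, so it does not rule out plans of nearly minimum cost. It also uses many ports. Finding the smallest number of ports for which sustainability is undecidable remains open.
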